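# Inapproximability of Planning under Two Nested CVaR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward maximization in a known, fully observed, finite Markov decision process under two nested upper-tail CVaR constraints, both of which must hold exactly. Policies are randomized and history-dependent, with action randomization inside each CVaR operator. Fix any rational tail mass $\alpha\in(0,1)$ and any rational $\varepsilon\in(0,\alpha)$. For a finite horizon written in unary, we prove that distinguishing optimal value $1$ from optimal value at most $\varepsilon$ is NEXP-hard. Deterministic polynomial-time approximation within any constant factor is therefore unconditionally impossible. For every rational discount factor in $(0,1)$, the same gap problem is undecidable. There is also a single discounted instance of value $1$ in which every computable feasible policy earns less than $\varepsilon$. All these instances have two actions and a known policy that is strictly feasible by a constant margin.

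The boundary is sharp. With one constraint, or with a tolerance on one of the two, the problem has a fully polynomial additive approximation scheme in finite horizon and is approximable under discounting. Separately, we prove that exact finite-horizon planning with one constraint over randomized Markov policies is $\exists\mathbb R$-complete, which answers a question left open in [1].

## 1 Introduction

Suppose that the model is known and a strictly safe policy is supplied. Can one compute a roughly optimal policy that meets several time-consistent tail-risk budgets? For expected-cost budgets, linear programming solves the problem exactly [4]. Risk-budget dynamic programming [10] suggests that nested risk should at least admit approximation.

The question matters for learning. The posterior-sampling algorithm of [1] delegates planning under a nested CVaR constraint to an oracle, and it permits violations in individual episodes. That paper shows that the constrained value can jump at the budget, so one way of enforcing feasibility, tightening the budget, incurs linear regret. We show that with two constraints the obstruction applies to every algorithm.

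We prove the following for each fixed rational tail mass in $(0,1)$. Except in the last item, policies are randomized and history-dependent.

- With two exact budgets and a unary horizon, approximating the optimal value within any constant factor is NEXP-hard, even under strict feasibility (Theorem 4.3(a)).
- With two exact budgets and discounting, such an approximation is uncomputable. In one fixed instance, every computable feasible policy loses almost all the reward (Theorem 4.3(b,c)).
- The same results hold for a single constraint that must be met under each of two candidate transition kernels (Corollary 4.5).
- If only one budget must be met exactly, approximation is possible, and it takes polynomial time in finite horizon (Proposition 6.1).
- The one-constraint Markov planning problem of [1] is $\exists\mathbb R$-complete, already at horizon seven (Theorem 6.2).

The main construction uses a CVaR operator to take a maximum in one cost coordinate and a sum in the other. The resulting gates combine exchange rates between the two risks as resistances combine in series and in parallel. A polynomial-size MDP can thereby generate exchange rates with exponentially many digits, and a pair of risk budgets can store an exponentially large tiling.

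**Relation to prior work.** The closest work is [1]. For one constraint and Markov policies, it proves membership in $\exists\mathbb R$ and NP-completeness of a subclass, and it leaves the general classification open. Proposition 3.1 below strengthens its value-jump example. Nested risk and constraints on it are developed in [3, 10, 21]. McMahan gives approximation schemes for one recursive constraint [15] and bicriteria schemes for several [16]; Proposition 6.1 adapts that rounding approach. For the related robust constrained MDPs, Kitamura et al. prove NP-hardness [12]. We know of no published lower bound beyond NP-hardness for planning under nested-risk constraints.

Several discounted problems have an undecidable exact threshold but an approximable value, including POMDPs [13] and non-rectangular robust MDPs [22]. Here approximation itself fails. Discounted stochastic games with two expectation objectives are decidable [7], and finite-horizon POMDP planning is in PSPACE [19]. NEXP-hardness is familiar from decentralized control [6].

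Four proof ideas come from earlier work: storing counters in exact payoffs [9], computing with circuits over sets of numbers [14], series and parallel addition [5], and encoding a polynomial by products of $x_i$ and $1-x_i$ [11].

## 2 Problem formulation and planning criteria

We define the planning problem and then record the property of CVaR that drives the reductions.

An instance has finite state and action sets, an initial state, a known kernel $p$, a reward $r(s,a)\in[0,1]$, costs $c^j(s,a)\in[0,1]$, and budgets $\tau_j$, for $j=1,2$. The data are rational and written in binary. The tail mass $\alpha\in(0,1)$ is a fixed rational. There are two regimes:

- *finite horizon*: $\gamma=1$, and the horizon $H$ is written in unary;
- *discounted*: $H=\infty$, and $\gamma\in(0,1)$ is a fixed rational.

For a finitely supported random variable $Z$ and $\beta\in(0,1]$, put

$$
T_\beta(Z):=\max_{0\le\xi\le1,\ \mathbb E\xi=\beta}\mathbb E[\xi Z],
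\qquad
\mathrm{CVaR}_\beta(Z):=\frac{T_\beta(Z)}{\beta}
=\min_z\Big\{z+\frac{\mathbb E(Z-z)_+}{\beta}\Big\}.
\tag{2.1}
$$

The minimum is attained at an atom of $Z$ [20].

A policy $\pi$ assigns an action distribution to every state–action history $\eta$. If $\eta$ ends in $s$, its nested risks satisfy

$$
\rho^j_\pi(\eta)=\mathrm{CVaR}_\alpha\big(c^j(s,A)+\gamma\rho^j_\pi(\eta AS')\big),
\qquad A\sim\pi(\cdot\mid\eta),\quad S'\sim p(\cdot\mid s,A).
\tag{2.2}
$$

As in [1], the action is drawn inside the operator. In finite horizon, risk is zero after stage $H$. Under discounting, (2.2) is a contraction and we take its unique bounded solution.

Let $\rho^j_\pi$ and $V^\pi$ be the risks and the expected discounted reward from the initial state. A policy is *feasible* if $\rho^j_\pi\le\tau_j$ for both $j$. It has *margin* $\Delta$ if $\rho^j_\pi\le\tau_j-\Delta$ for both $j$. The optimal value is

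$$
\mathcal V:=\sup\{V^\pi:\pi\text{ is feasible}\}.
$$

A policy is *computable* if an algorithm can approximate its action probabilities at any given history to any requested precision.

Our constructions use signed costs in an interval $[-2B,2B]$. Replacing each cost $c$ by $(c+2B)/(4B)$ changes the initial risks by a known increasing affine map. Applying this map to the budgets preserves feasibility and divides margins by $4B$. An *exit with value* $z\in\mathbb Q^2$ is a state that pays the cost vector $z$ and then enters a cost-free absorbing sink.

**Lemma 2.1 (Equality in the tail bound).** *Suppose $\xi$ attains $T_\beta(Z)$. If two outcomes of positive probability satisfy $\xi(o)>0$ and $\xi(o')<1$, then $Z(o)\ge Z(o')$. In particular, $Z$ is constant on $\{0<\xi<1\}$.*

*Proof.* Otherwise, moving a little weight from $o$ to $o'$ increases $\mathbb E[\xi Z]$. □

## 3 An obstruction to using strict feasibility

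In a convex problem, mixing with a strictly feasible policy repairs a small violation at a small price. Under nested CVaR, an arbitrarily small violation can cost almost all the reward.

Call a policy *nonpositive* if both of its risks are at most zero.

**Proposition 3.1 (Amplified value jump).** *Let $M$ have actions $\{0,1\}$, zero rewards, and costs in $[-2B,2B]$. For rational $\varepsilon\in(0,\alpha)$, adding one initial stage gives an instance $M_\varepsilon$ with equal budgets and the following properties.*

1. *Always taking action $0$ has margin at least $\gamma\varepsilon(1-\alpha)/2$ after normalization.*
2. *Every policy has reward at most $1$. If $M$ has a nonpositive policy, then $\mathcal V=1$.*
3. *Every feasible policy with reward at least $\varepsilon$ follows a nonpositive policy of $M$ after taking action $1$.*

*Proof.* The new initial state has no cost. Action $1$ earns reward $1$ and enters $M$. Action $0$ earns nothing. It moves to the exit $(0,0)$ with probability $b:=(\alpha-\varepsilon)/(1-\varepsilon)$, and to the exit $(-2B,-2B)$ otherwise. Both budgets are zero.

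Action $0$ has risk $-2\gamma B(1-b/\alpha)$ in each coordinate, and

$$
1-\frac b\alpha=\frac{\varepsilon(1-\alpha)}{\alpha(1-\varepsilon)}\ge\varepsilon(1-\alpha).
$$

This proves the first claim. The reward of a policy is the probability $x$ of its initial action $1$, which gives the second.

Suppose that $x\ge\varepsilon$ and that the continuation in $M$ has positive risk in coordinate $j$. The continuation risk in that coordinate is then nonnegative with probability $x+(1-x)b\ge\alpha$, and positive with positive probability. Its CVaR is positive, so the policy is infeasible. □

It remains to show that finding a nonpositive policy is hard.

## 4 Tail circuits and the main theorem

This section introduces the objects that our MDPs simulate and states the main result. Put

$$
\nu:=\tfrac12\min\{\alpha,1-\alpha\},\qquad
\theta:=\gamma\nu/\alpha\le\tfrac12,\qquad
\kappa:=\theta/2\le\tfrac14 .
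$$

**Definition 4.1 (Tail circuit).** A tail circuit is a finite directed graph of leaves and gates. Cycles are allowed. A leaf carries a vector in $\mathbb Q^2$. A gate has rational levels $\beta_1,\beta_2\in(0,1]$ and two children $u_0,u_1$, which may coincide. At a *decision gate*, action $a$ selects $u_a$. At a *chance gate*, either action selects a uniformly random child.

A policy assigns an action distribution to each finite path of nodes and actions. Its value at a leaf is the leaf's vector. Its value at a gate is

$$
\rho^j=\theta\,T_{\beta_j}(Z^j),\qquad j=1,2,
\tag{4.1}
$$

where $Z$ is the value of its continuation after the random action and child.

Since $\theta<1$, these equations have a unique bounded solution. If $B>0$ bounds the absolute leaf coordinates, every value lies in $[-B,B]^2$.

**Lemma 4.2 (Realization).** *A tail circuit can be converted in polynomial time into a two-action MDP whose nested risks equal the circuit values for every policy. In finite horizon, we require the circuit to be acyclic and take $H$ at least its number of nodes. The costs lie in $[-2B,2B]$, and the two costs agree except at exits.*

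*Proof.* Leaves become exits. A gate becomes a state with cost $-\gamma B$ in both coordinates. Under either action, it follows the circuit transition with probability $\nu$.

The remaining probability goes to at most four exits. Choose them so that coordinate $j$ equals

$$
B_j:=\frac{\alpha B}{\alpha-\nu\beta_j}\in[B,2B]
$$

on total mass $\alpha-\nu\beta_j$, and equals $-B$ on the rest. This is possible because $\alpha\le1-\nu$.

Substitute the circuit values into (2.2). The upper $\alpha$-tail consists of the mass at $B_j$ and the upper $\beta_j$-fraction of the circuit transition. The right side of (2.2) is therefore

$$
-\gamma B+\frac\gamma\alpha\Big[(\alpha-\nu\beta_j)B_j+\nu T_{\beta_j}(Z^j)\Big]
=\theta T_{\beta_j}(Z^j).
$$

Thus the circuit values solve (2.2), whose solution is unique. □

**Theorem 4.3 (Inapproximability under two nested CVaR constraints).** *Fix rationals $0<\varepsilon<\alpha<1$. The following statements hold for two-action, two-constraint instances in which always taking action $0$ has margin at least $\gamma\varepsilon(1-\alpha)/2$.*

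*(a) In finite horizon, it is NEXP-hard to distinguish $\mathcal V=1$ from $\mathcal V\le\varepsilon$.*

*(b) For every rational $\gamma\in(0,1)$, no algorithm distinguishes $\mathcal V=1$ from $\mathcal V\le\varepsilon$.*

*(c) For every rational $\gamma\in(0,1)$, there is one instance with $\mathcal V=1$ in which every computable feasible policy has reward less than $\varepsilon$.*

Part (a) uses a polynomial-time many-one reduction. Since $\mathrm P\ne\mathrm{NEXP}$, it excludes deterministic polynomial-time approximation without any complexity assumption. The theorem is proved in Section 5.

**Corollary 4.4 (Linear regret from feasibility).** *In the instance of Theorem 4.3(c), suppose a learner executes a computable policy in each of $K$ episodes, and $K'$ of these policies are infeasible. Its total reward shortfall is at least $(1-\varepsilon)(K-K')$, even if it knows the model.*

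*Proof.* Each feasible episode loses more than $1-\varepsilon$, and no episode earns more than $1$. □

**Corollary 4.5 (One constraint, two models).** *Theorem 4.3 also holds with one cost and one budget, if feasibility is required under each of two given kernels. The reward of a policy is the same under both kernels.*

*Proof.* The instances come from Lemma 4.2 and Proposition 3.1, so their budgets agree and their costs differ only at exits. Split each exit $z$ into two exits with scalar costs $z^1$ and $z^2$, and let kernel $j$ use the $j$th copy. The two kernels agree until an exit is reached, and later actions are irrelevant. The risk under kernel $j$ is therefore $\rho^j_\pi$. □

## 5 Analysis

We first identify the points at which a gate's achievable values touch a supporting line. We then use these points to solve equations between sets, and encode tilings and counter machines in those equations.

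Give each node a *slope* $\sigma>0$. The *excess* of a policy started at that node is $\sigma\rho^1+\rho^2$. The policy is *tight with coordinate $x$* if its value is $(x,-\sigma x)$. The *tight set* of the node is the set of all such coordinates. It is bounded.

We use only leaves of nonnegative excess and the six gates below. The symbols $\sigma_i$ and $X_i$ denote the slope of child $i$ and a set attached to it.

| Gate | Kind | $(\beta_1,\beta_2)$ | Slopes | Set rule |
|---|---|---|---|---|
| LINE | decision | $(1,1)$ | $\sigma_0=\sigma_1=\sigma$; the children are leaves $\pm(R,-\sigma R)$ | $[-2\kappa R,2\kappa R]$ |
| UNION | decision | $(\frac12,\frac12)$ | $\sigma_0=\sigma_1=\sigma=1$ | $\kappa(X_0\cup X_1)$ |
| MEET | chance | $(\frac12,\frac12)$ | $\sigma_0=\sigma_1=\sigma=1$ | $\kappa(X_0\cap X_1)$ |
| SER | chance | $(\frac12,1)$ | $\sigma=\sigma_0+\sigma_1$ | $\kappa(X_0\cap X_1)$ |
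| PAR | chance | $(1,\frac12)$ | $\sigma^{-1}=\sigma_0^{-1}+\sigma_1^{-1}$ | $\frac\kappa\sigma(\sigma_0X_0\cap\sigma_1X_1)$ |
| ADD | chance | $(\frac34,\frac34)$ | $\sigma_0=2,\ \sigma_1=\frac12,\ \sigma=1$ | $\{\kappa(x_0+\frac{x_1}2):x_i\in X_i,\ x_1\le\min(x_0,4x_0)\}$ |

The levels of SER and PAR do not depend on the slopes. The slopes of these gates are used only in the analysis and are never written into the MDP.

**Lemma 5.1 (Gate calculus).** *In any such circuit, the following hold.*

1. *Every policy has nonnegative excess at every node.*
2. *If a policy is tight at a gate, every continuation of positive probability is tight, with coordinates related by the set rule. Hence each gate's tight set is contained in its rule applied to the children's tight sets.*
3. *Attach a bounded set $Y_v$ to each node $v$. Suppose $Y_v$ is contained in the tight set at every leaf, and in the rule applied to the children's $Y$-sets at every gate. Then each $Y_v$ is contained in the tight set of $v$.*

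*Proof.* Let $I\in\{0,1\}$ be the index of the selected child. Use the following weights $\xi^j=(\xi^j_0,\xi^j_1)$ in (2.1).

| Gate | $\xi^1$ | $\xi^2$ |
|---|---|---|
| LINE | $(1,1)$ | $(1,1)$ |
| UNION, MEET | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ |
| SER | $(\sigma_0/\sigma,\ \sigma_1/\sigma)$ | $(1,1)$ |
| PAR | $(1,1)$ | $(\sigma/\sigma_0,\ \sigma/\sigma_1)$ |
| ADD | $(1,\frac12)$ | $(\frac12,1)$ |

In every row, $0<\xi^j_i\le1$, $\mathbb E\xi^j_I=\beta_j$, and $\sigma\xi^1_i=\sigma_i\xi^2_i$. Therefore

$$
\sigma\rho^1+\rho^2
\ \ge\ \theta\,\mathbb E[\sigma\xi^1_IZ^1+\xi^2_IZ^2]
=\theta\,\mathbb E\big[\xi^2_I(\sigma_IZ^1+Z^2)\big].
\tag{5.1}
$$

Let $e_*$ be the infimum of $(\sigma\rho^1+\rho^2)/(1+\sigma)$ over all nodes and policies. It is finite. Suppose $e_*<0$. Since

$$
\mathbb E[\xi^2_I(1+\sigma_I)]=\beta_2+\sigma\beta_1\le1+\sigma,
$$

inequality (5.1) and the assumption on leaves give $e_*\ge\theta e_*$, a contradiction. This proves the first claim.

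If a policy is tight, (5.1) forces every continuation of positive probability to be tight. It also forces both weight vectors to attain their maxima in (2.1). Lemma 2.1 then gives the following.

- At UNION, MEET, and SER, $Z^1$ is a constant $x'$, and the gate's coordinate is $\kappa x'$.
- At PAR, $Z^2$ is a constant $-u$. Child $i$ has coordinate $u/\sigma_i$, and the gate has coordinate $\kappa u/\sigma$.
- At ADD, $Z^2$ is constant on $\{I=0\}$ and $Z^1$ is constant on $\{I=1\}$. The continuation values are thus two constants $(x_0,-2x_0)$ and $(x_1,-x_1/2)$. The ordering statement gives $x_0\ge x_1$ and $-x_1/2\ge-2x_0$. The gate's coordinate is $\theta(x_0/2+x_1/4)$.

At LINE, the values are exactly the points $\theta(2a-1)(R,-\sigma R)$ with $a\in[0,1]$. This proves the second claim.

For the third claim, start with a target $x\in Y_v$ and recursively choose child targets that witness the rule. At UNION, take an action whose child has a witness. At LINE, use the required mixture of the two leaves. At a chance gate, take action $0$; coinciding children receive the same target. Direct substitution shows that the vectors $(x,-\sigma x)$ satisfy (4.1) on every path of positive probability. They are bounded, so by contraction they are the values of this policy. □

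Fix an integer $N_0\ge2$, and define

$$
N_{k+1}:=N_k^2,\qquad
\lambda_k:=\frac{N_k}{8(N_k-1)}\le\frac14,
\tag{5.2}
$$

$$
X\boxplus Y:=\{x+y:x\in X,\ y\in Y,\ 2y\le\min(x,4x)\}.
$$

For $x\ge0$, the side condition is simply $x\ge2y$.

A *set system* has finitely many variables and one equation for each. Each right side is one of

$$
\varnothing,\quad \mathbb R,\quad \{a\},\quad X\cup Y,\quad X\cap Y,\quad X\boxplus Y,\quad \mu X,\quad \lambda_kX,
$$

where $X,Y$ are variables, $a\in\mathbb Q$, and $\mu\in\{\frac13,\frac12,2,3\}$. Longer expressions are abbreviations that use auxiliary variables.

**Lemma 5.2 (Compiling set systems).** *Every set system has a tail circuit, with a slope-one node for each variable, such that:*

1. *the tight sets satisfy every equation with "$=$" replaced by "$\subseteq$";*
2. *any family of subsets of $[-1,1]$ that satisfies these inclusions is contained in the tight sets.*

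*The circuit is acyclic if the system is. It is constructed in time polynomial in the size of the system, in $\log N_0$, and in the largest index $k$.*

*Proof.* We build the operations in four steps.

*Wires.* A wire is an acyclic circuit made from LINE gates by SER and PAR. All LINE gates use the same $R$. By Lemma 5.1, a wire of depth $D$ has a tight set containing $[-\kappa^DR,\kappa^DR]$; at PAR this uses $\sigma\le\sigma_i$. Once the largest wire depth $D$ is known, take $R=\kappa^{-D-4}$. Every wire's tight set then contains $[-\kappa^{-4},\kappa^{-4}]$.

*Scaling.* Suppose we have wires of slopes $\omega\le\kappa^{-4}$ and $1+1/\omega$. Apply SER to a slope-one node and the first wire. Apply PAR to the result and the second wire. The output has slope one, because

$$
\frac1{1+\omega}+\frac1{1+1/\omega}=1 .
$$

The set rules send an input coordinate $x$ to

$$
\kappa^2(1+\omega)\,x.
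\tag{5.3}
$$

They require the wire coordinates $x$ and $\kappa\omega x$, which are available whenever $|x|\le1$. Using single LINE gates as the wires, we can multiply by any rational in $(\kappa^2,\kappa^{-2}]$.

*Precise multipliers.* Put $\omega_k:=(N_k+1)/(N_k-1)$. Then

$$
\omega_{k+1}=\tfrac12(\omega_k+1/\omega_k).
$$

Start with LINE gates of slopes $\omega_0$ and $1/\omega_0$. Given wires of slopes $\omega_k$ and $1/\omega_k$, let $U$ be their SER and $U'$ their PAR. Then $\mathrm{PAR}(U,U)$ has slope $\omega_{k+1}$, and $\mathrm{SER}(U',U')$ has slope $1/\omega_{k+1}$. Each step adds four gates. One more SER, with a slope-one LINE, gives slope $1+1/\omega_k$. Applying (5.3) with $\omega_k$, and then scaling by $1/(16\kappa^2)$, multiplies by $(1+\omega_k)/16=\lambda_k$.

*Other operations.* Represent $\varnothing$ by the leaf $(1,1)$, $\{a\}$ by the leaf $(a,-a)$, and $\mathbb R$ by a slope-one LINE. For union and intersection, follow UNION or MEET by scaling by $1/\kappa$. For $X\boxplus Y$, use

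$$
\mathrm{ADD}\big(\mathrm{SER}(X,X),\ \mathrm{PAR}(Y,Y)\big).
$$

The children of ADD have coordinates $\kappa x$ and $2\kappa y$. The output is $\kappa^2(x+y)$, under exactly the side condition of $\boxplus$. Scale it by $\kappa^{-2}$.

The first claim now follows from Lemma 5.1(2). For the second, give the wires their tight sets, and give the other internal nodes the sets obtained by applying the gate rules to the given family. Every input to a scaling step lies in $[-1,1]$, so the wires exclude nothing. Lemma 5.1(3) applies. □

By Lemma 5.1(1), a policy at a slope-one node is nonpositive exactly when it is tight with coordinate $0$. In view of Lemma 4.2 and Proposition 3.1, it now suffices to study whether $0$ belongs to a tight set.

The next lemma shows that one coordinate can store exponentially many symbols. For $b\in\{0,1\}^m$, write $\lambda^b:=\prod_{k<m}\lambda_k^{b_k}$.

**Lemma 5.3 (Unique decoding).** *Let $t\ge2$ and $N_0\ge2t\,9^m$. If integers $a_b$ satisfy $|a_b|<t$ and $\sum_b a_b\lambda^b=0$, then every $a_b$ is zero.*

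*Proof.* We induct on the number of variables, the case of none being trivial. Write the sum as $P+\lambda_kQ$, where $P$ and $Q$ involve only $\lambda_0,\dots,\lambda_{k-1}$. Multiplying $P$ and $Q$ by $\prod_{j<k}8(N_j-1)$ gives integers $P'$ and $Q'$ with

$$
|Q'|\le t\prod_{j<k}9N_j=\frac{t\,9^kN_k}{N_0}\le\frac{N_k}2<N_k-1 .
$$

The equation becomes $8(N_k-1)P'+N_kQ'=0$. Hence $N_k-1$ divides $Q'$, which forces $Q'=P'=0$. Apply the induction hypothesis to $P$ and $Q$. □

*Proof of Theorem 4.3(a).* We reduce from exponential tiling, which is NEXP-complete [6, 18]. The input consists of tiles $1,\dots,t$ with $t\ge2$, horizontal and vertical compatibility relations, a tile $a_*$, and an integer $n$ in unary. The question is whether the $2^n\times2^n$ grid has a compatible tiling with $a_*$ at the origin.

Take $N_0=2t\,81^n$. Index cells by $b\in\{0,1\}^{2n}$. The first $n$ bits give the column and the last $n$ give the row, least significant bit first. Encode a labeling $f$ by

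$$
\mathrm{code}(f):=\sum_b d(f(b))\lambda^b,\qquad d(a):=\frac{t+a}{2t\,4^n}.
$$

Codes lie in $(0,1]$. By Lemma 5.3, distinct labelings have distinct codes.

Let $E_0(a,a')$ be $\{d(a)\}$ if $a=a'$, and $\varnothing$ otherwise. For $k<n$, set

$$
E_{k+1}(a,a')=\bigcup_{(e,e')\text{ horizontally compatible}}E_k(a,e)\boxplus\lambda_kE_k(e',a').
\tag{5.4}
$$

Next put $G_0=\bigcup_{a,a'}E_n(a,a')$ and $G_0^*=\bigcup_{a'}E_n(a_*,a')$. For $k<n$, set

$$
G_{k+1}=G_k\boxplus\lambda_{n+k}G_k,\qquad
G^*_{k+1}=G^*_k\boxplus\lambda_{n+k}G_k.
\tag{5.5}
$$

In each use of $\boxplus$, the two operands before scaling are sums of tile codes with the same weights. They therefore lie in a common interval $[u,2u]$ with $u>0$. Since every multiplier is at most $1/4$, the side condition always holds.

By induction, $E_k(a,a')$ consists of the codes of compatible rows of length $2^k$ that start with $a$ and end with $a'$. Consequently, $G_n^*$ consists of the codes of labelings with compatible rows and the prescribed corner. Exchanging the roles of rows and columns gives a set $F_n$ of codes of labelings with compatible columns. Because the encoding is injective, a tiling exists exactly when $G_n^*\cap F_n\ne\varnothing$.

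Take the root to be

$$
(G_n^*\cap F_n)\boxplus\mathbb R.
$$

If $0$ is in its tight set, Lemma 5.2(1) shows that a tiling exists. Conversely, a tiling with code $x$ gives $0=x+(-x)$. All the witnesses lie in $[-1,1]$, so Lemma 5.2(2) puts $0$ in the tight set.

The system is acyclic and has $O(nt^4)$ equations. Lemmas 5.2 and 4.2 give an MDP of polynomial size and horizon. Proposition 3.1 completes the reduction. □

*Proof of Theorem 4.3(b).* Halting of two-counter machines started with empty counters is undecidable [17]. Encode the counter values $(i,j)$ by $2^{-i}3^{-j}$, and introduce

$$
P_2=\{1\}\cup\tfrac12P_2,\qquad
P_3=\{1\}\cup\tfrac13P_3,\qquad
P=P_3\cup\tfrac12P .
$$

Tight sets are bounded, so a positive coordinate cannot be doubled or tripled forever. By Lemma 5.2, the positive tight coordinates of these variables are exactly the numbers $2^{-i}$, $3^{-j}$, and $2^{-i}3^{-j}$, respectively, with $i,j\ge0$.

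Introduce a variable $X_\ell$ for each instruction $\ell$. Let $q\in\{2,3\}$ be the prime of the counter it uses, and let $\bar q$ be the other prime.

| Instruction $\ell$ | Equation |
|---|---|
| Increment and go to $\ell'$ | $X_\ell=qX_{\ell'}$ |
| If zero go to $\ell'$; otherwise decrement and go to $\ell''$ | $X_\ell=(P_{\bar q}\cap X_{\ell'})\cup q^{-1}(P\cap X_{\ell''})$ |
| Halt | $X_\ell=\varnothing$ |

Suppose the code $x$ of a configuration is a tight coordinate of $X_\ell$. At a test, $x\in P_{\bar q}$ holds only if the tested counter is zero, and $qx\in P$ holds only if it is positive. Thus Lemma 5.2(1) makes the code of the true next configuration tight. The run can never reach a halting instruction.

Conversely, assign to each $X_\ell$ the codes of the nonhalting configurations at $\ell$. Together with the three sets of powers above and the induced auxiliary sets, these subsets of $[0,1]$ satisfy the inclusions in Lemma 5.2(2). Hence all these codes are tight.

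It follows that $0$ is a tight coordinate of $X_{\mathrm{start}}\boxplus\{-1\}$ exactly when the machine does not halt. Apply Lemma 4.2 and Proposition 3.1. □

*Proof of Theorem 4.3(c).* Define $\varphi(e)=1-b$ if program $e$ on input $e$ outputs $b\in\{0,1\}$, and leave it undefined otherwise. By the usual diagonal argument, this partial computable function has no total computable extension. By Minsky's simulation [17], there is a two-counter machine with two halting instructions $\mathrm{halt}_0$ and $\mathrm{halt}_1$ that, from counters $(2^e,0)$, reaches $\mathrm{halt}_{\varphi(e)}$ whenever $\varphi(e)$ is defined.

Make two copies $X^0,X^1$ of its set system. In copy $b$, assign $\varnothing$ to $\mathrm{halt}_b$ and $\mathbb R$ to $\mathrm{halt}_{1-b}$. The preceding proof shows that $2^{-i}$ is a tight coordinate of $X^b_{\mathrm{start}}$ exactly when the run from $(i,0)$ avoids $\mathrm{halt}_b$. Every run avoids at least one of the two halting instructions. Add

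$$
J=X^0_{\mathrm{start}}\cup X^1_{\mathrm{start}},\qquad L=J\cap2L,
$$

and take $L\boxplus\{-1\}$ as the root. Assign $\{2^{-i}:i\ge0\}$ to $J$, to $L$, and to the auxiliary variable $2L$. Lemma 5.2(2) shows that $0$ is a tight coordinate of the root. Lemma 4.2 and Proposition 3.1 give an instance with $\mathcal V=1$.

Suppose a computable feasible policy has reward at least $\varepsilon$. By Proposition 3.1(3), its continuation at the root is computable and tight with coordinate $0$. At any history we can find an action of positive probability: approximate the probability of action $1$ within $1/4$, and compare the result with $1/2$.

Given $e$, follow the path from the root to $L$, around the cycle at $L$ exactly $2^e$ times, and then to the UNION gate of $J$. Every earlier gate on this path is a chance gate. Choosing an action of positive probability at each step therefore gives a history of positive probability.

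By Lemma 5.1(2), the coordinate is $1$ on the first visit to $L$ and is halved by each cycle. It is thus $2^{-2^e}$ on reaching $J$. Find an action $b$ of positive probability at the UNION gate. Then $2^{-2^e}$ is a tight coordinate of $X^b_{\mathrm{start}}$, so the run from $(2^e,0)$ avoids $\mathrm{halt}_b$. The map $e\mapsto1-b$ is a total computable extension of $\varphi$, a contradiction. □

## 6 Planning with one exact budget

The lower bounds need both budgets to be exact. Relaxing either one restores approximability.

**Proposition 6.1 (Approximation with one exact budget).** *Given a feasible instance and a rational $\zeta\in(0,1)$, one can compute a finite-memory policy with*

$$
V^\pi\ge\mathcal V-\zeta,\qquad \rho^1_\pi\le\tau_1,\qquad \rho^2_\pi\le\tau_2+\zeta .
$$

*In finite horizon, the running time is polynomial in the input length and $1/\zeta$. Taking $c^2=0$ gives an exactly feasible approximation for one constraint.*

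The algorithm rounds the reward and the second risk, and minimizes the first risk in exact arithmetic. The details are in Appendix A.

We finally return to the problem posed in [1]. It has one constraint, a finite horizon, and randomized Markov policies $\pi_h(\cdot\mid s)$. It asks whether a feasible policy reaches a given reward target.

**Theorem 6.2 (Markov planning).** *For every fixed rational $\alpha\in(0,1)$, this problem is $\exists\mathbb R$-complete. Hardness holds with two actions, horizon seven, and a known strictly feasible policy.*

Membership is [1, Proposition 6.2]. For hardness, the risk constraint couples the action probabilities at different states, and the reward evaluates a polynomial in them. The reduction is in Appendix B.

## 7 Limitations and conclusion

Theorem 4.3 concerns exact feasibility, history-dependent policies, and action randomization inside CVaR. It does not cover lotteries over whole policies drawn outside the risk operator. It requires $\alpha<1$, since $\alpha=1$ gives an ordinary constrained MDP. It does not contradict the learning guarantee of [1], which assumes a planning oracle and permits violations.

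The finite-horizon result is a hardness result, and we do not claim membership in NEXP. Writing the epigraph system of [1, Appendix E] for each constraint on the tree of histories gives an existential sentence of exponential size. The problem is therefore in EXPSPACE [8].

Within this model, strict feasibility does not turn approximately feasible solutions into good feasible ones. One exact budget permits approximation, whereas two make it NEXP-hard in finite horizon and uncomputable under discounting. In the discounted two-constraint setting, a learner that executes computable policies must in general accept some violation to achieve sublinear regret, even when it knows the model.

## A Proof of the approximation result

*Proof of Proposition 6.1.* First consider a finite horizon $H$ with any $\gamma\le1$. Allow the first risk to have a rational terminal value $g(s)$, which is zero in the finite-horizon regime. Let $S$ be the number of states, and let $1/\delta$ be the least integer that is at least $H(S+2)/\zeta$. Below, $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ round to multiples of $\delta$.

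For each stage $h$ and state $s$, we build a list of triples $(v,y^1,y^2)$. The entries $v$ and $y^2$ are grid points in $[0,H+1]$, and there is at most one triple for each such pair. Each triple stores a policy with reward at least $v$ and risks at most $y^1,y^2$. We maintain the following invariant: every policy from $(h,s)$ is matched by a triple with

$$
y^1\le\rho^1,\qquad y^2\le\rho^2+e_h,\qquad v\ge V-e_h,
\qquad e_h:=(H+1-h)(S+2)\delta.
\tag{A.1}
$$

At stage $H+1$, the list is $\{(0,g(s),0)\}$.

At $(h,s)$, enumerate thresholds $z^j$ among the numbers $c^j(s,a)+\gamma y^j$, over all actions and all triples at stage $h+1$. For an action $a$ and a choice of one triple at each successor $s'$, define

$$
\begin{aligned}
u_a&:=\lfloor r(s,a)\rfloor+\sum_{s'}\lfloor\gamma p(s'\mid s,a)v_{s'}\rfloor,\\
w^1_a&:=\sum_{s'}\frac{p(s'\mid s,a)}\alpha\big(c^1(s,a)+\gamma y^1_{s'}-z^1\big)_+,\\
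w^2_a&:=\sum_{s'}\Big\lceil\frac{p(s'\mid s,a)}\alpha\big(c^2(s,a)+\gamma y^2_{s'}-z^2\big)_+\Big\rceil .
\end{aligned}
$$

A knapsack recursion over successors finds the least $w^1_a$ for each of the polynomially many pairs $(u_a,w^2_a)$.

For each grid pair $(v,y^2)$, enumerate at most three distinct actions and one table entry for each. Over distributions $x$ on these actions, solve

$$
\min\ z^1+\sum_ax_aw^1_a
\quad\text{subject to}\quad
\sum_ax_au_a\ge v,\qquad
\lceil z^2\rceil+\sum_ax_aw^2_a\le y^2 .
\tag{A.2}
$$

Keep the smallest result over all these choices as $y^1$. By (2.1) and monotonicity of CVaR, the stored policy has the claimed guarantees.

To verify (A.1), take any policy and replace each continuation by its matching triple. Choose minimizing thresholds in (2.1) at atoms of the resulting distributions; these thresholds are enumerated. The policy's action distribution is then feasible for (A.2), written over all actions, for a pair $(v,y^2)$ that loses at most a further $(S+2)\delta$ in each rounded coordinate. Its objective is at most $\rho^1$. Apart from nonnegativity, this linear program has three constraints, including $\sum_ax_a=1$. It therefore has an optimum supported on at most three actions, which the enumeration covers.

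After division by $\delta$, the constraint data in (A.2) are polynomially bounded integers. The denominators of basic solutions are thus polynomially bounded, and have a common multiple of polynomial length. Each stage adds only polynomially many bits to a common denominator for the values $y^1$. The algorithm therefore runs in polynomial time. Among the initial triples with $y^1\le\tau_1$ and $y^2\le\tau_2+\zeta$, return one with the largest $v$.

In the discounted regime, let $g(s)$ be the least possible first risk from $s$. CVaR is concave in the law, so randomization cannot improve the one-step minimum, as observed in [1, Proposition 4.1]. Hence $g$ is the unique solution of

$$
g(s)=\min_a\mathrm{CVaR}_\alpha\big(c^1(s,a)+\gamma g(S')\big),
$$

and a stationary deterministic policy attains it. We can compute $g$ exactly by enumerating the actions and the orderings of the states, solving the resulting rational linear systems, and checking this equation.

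Choose $H$ with $\gamma^H/(1-\gamma)\le\zeta/2$. Run the finite algorithm with accuracy $\zeta/2$ and terminal value $g$, and then follow the minimum-risk policy. Every feasible policy remains feasible in the truncated problem. The continuation realizes the terminal first risk exactly, and truncation changes the reward and the second risk by at most $\zeta/2$. □

## B Proof of the Markov classification

*Proof of Theorem 6.2.* It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution in $[1/2,2]^d$ [2]. Rescaling the variables and negating the sum of squared residuals reduces this to deciding whether a rational polynomial $f$ of degree at most four is nonnegative somewhere on $[0,1]^d$.

Write $x^{[1]}=x$ and $x^{[0]}=1-x$. For $k\in\{1,\dots,d\}^4$ and $b\in\{0,1\}^4$, put

$$
m_{k,b}(x):=\prod_{i=1}^4x_{k_i}^{[b_i]}.
$$

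Every monomial of degree at most four is a sum of such products, and $\sum_bm_{k,b}=1$ for each $k$. Expand $f$ in these products, add a large constant to all coefficients, and normalize. The question becomes whether

$$
F(x):=\sum_{k,b}w_{k,b}m_{k,b}(x)\ge F_0
\tag{B.1}
$$

for some $x\in[0,1]^d$, where $w$ is a rational probability vector and $F_0$ is rational.

We use scalar costs in $[0,9]$ and divide them by $9$ at the end. Unspecified rewards and costs are zero.

*Occurrence states.* For each $o=(k,b,i)$, create a state that is visited only at stage $i+2$. Let $y_o$ be its probability of action $1$. Under action $a$, it moves with probability $\alpha$ to an exit of cost $2(4-i)+a$. Otherwise it moves to $(k,b,i+1)$ if $a=1$ and $i<4$, and to the sink in all other cases. Action $1$ earns reward $1$ when $i=4$.

Backward induction shows that the exits fill the upper tail. The risk and the reward-to-go at $o$ are therefore

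$$
2(4-i)+y_o\le7
\qquad\text{and}\qquad
(1-\alpha)^{4-i}\prod_{j\ge i}y_{(k,b,j)} .
$$

*Check states.* Call $o=(k,b,i)$ and $o'=(k',b',i')$ *complementary* if $k_i=k'_{i'}$ and $b_i\ne b'_{i'}$. For each such pair, create a stage-two state with cost $i+i'$. It moves toward each of $o,o'$ with probability $\alpha/2$, and otherwise to the sink. Deterministic delay states ensure arrival at the correct stages. The risk at this check is

$$
8+\tfrac12(y_o+y_{o'}).
$$

Also create one stage-two entry state, which moves to $(k,b,1)$ with probability $w_{k,b}$. Its risk is at most $7$.

*Initial state.* Let $N$ be the number of checks. Move to each check with probability $\nu/N$, to an exit of cost $9$ with probability $\alpha-\nu/N$, and to the entry state with the remaining probability, which is positive. The upper tail consists of that exit and one check of largest risk. We can therefore choose a rational budget for which feasibility is equivalent to

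$$
y_o+y_{o'}\le1\quad\text{for every complementary pair}.
\tag{B.2}
$$

The policy $y=0$ is strictly feasible.

The reward is nondecreasing in every $y_o$. Given a solution of (B.2), let $x_j$ be the largest $y_{(k,b,i)}$ with $k_i=j$ and $b_i=1$. Raising each $y_{(k,b,i)}$ to $x_{k_i}^{[b_i]}$ preserves (B.2) and does not decrease the reward. It thus suffices to consider policies of this form, and every $x\in[0,1]^d$ gives a feasible one.

For such a policy, the entry state contributes a known positive multiple of $F(x)$ to the reward. All occurrences belong to the same number of checks, and

$$
\sum_b\prod_{j\ge i}x_{k_j}^{[b_j]}=2^{i-1}.
$$

The checks therefore contribute a known constant. The total reward is $C_1F(x)+C_0$, where $C_1>0$ and $C_0$ are rationals computable in polynomial time. The target $C_1F_0+C_0$ is achievable exactly when (B.1) has a solution. All costs are paid by stage seven. □
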